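\documentclass[10pt,conference,letterpaper]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}

\newcommand{\anyWHRTC}[2]{\genfrac{(}{)}{0pt}{}{#1}{#2}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\gopt}{\gamma_{\mathrm{opt}}}
\newcommand{\glin}{\gamma_{\mathrm{lin}}}
\newcommand{\gwin}{\gamma_{\mathrm{win}}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{\LARGE \bf On the $\ell_2$-performance achievable under weakly-hard\\
real-time constraints with a computing actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}

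\begin{document}
\maketitle

\begin{abstract}
This paper considers linear plants controlled over a lossy link, where each packet holds $d$ real numbers and the actuator is able to compute.
Losses are commonly described by weakly-hard real-time constraints, which require that at least $r$ out of any $s$ consecutive packets arrive.
Existing results certify an $\ell_2$-gain for a given constraint, but do not tell which constraints a given gain requires.
We show that every gain $\gamma$ determines an explicit family of weakly-hard constraints, obtained by counting eigenvalues in a lifted $\mathcal{H}_\infty$ coupling condition.
These constraints are necessary for any continuous output-feedback scheme to achieve a gain below $\gamma$, even if it knows all losses in advance.
With acknowledgments, they are also sufficient for the gain $\gamma$, using a linear scheme with packets of size $2d\lceil\log_2(1+n/d)\rceil$, where $n$ is the plant order.
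For linear schemes that do not know future losses, no criterion based on window counts can avoid a logarithmic factor.
For a plant with $m$ inputs, acknowledgments, and $d\geq ms/r$, there is no gap: three linear matrix inequalities give the optimal gain exactly.
\end{abstract}

\begin{keywords}
control over communication, weakly-hard constraints, performance limitations
\end{keywords}

\section{INTRODUCTION}
A feedback loop that is closed over a network or run on a shared processor has to tolerate that some of its control attempts fail.
Weakly-hard real-time (WHRT) constraints \cite{Bernat} describe such failures deterministically, by bounding the number of successes in a moving window from below.
They serve as an interface between two designs: the platform promises a constraint, and the controller must perform well for all loss sequences that satisfy it.
This raises the questions of which constraints a performance specification actually needs, and of how much is lost by describing the platform through window counts at all.

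Most results for WHRT control systems concern stability \cite{Blind,Linsenmayer,Maggio,Vreman} or controllability \cite{Jungers}.
Seidel, Lang, and Allg\"ower \cite{Seidel} derived linear matrix inequalities (LMIs) that guarantee an $\ell_2$-gain under state feedback, for an actuator that applies zero or holds its input after a loss; see \cite{Lang} for a robust version.
These conditions are sufficient only, and they are indexed by a graph that can be exponentially large in the window length.
Output feedback and the benefit of an actuator that can compute are posed as open problems in \cite{Seidel}.

Computing actuators have been studied in two neighboring settings.
If the content of a transmission is not restricted, the optimal $\mathcal{H}_\infty$-performance under intermittent sampling depends only on the longest sampling interval.
This was shown by Mirkin \cite{Mirkin} for continuous-time output feedback and by Antunes and Hespanha \cite{Antunes} for discrete-time state feedback.
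Aspeel et al.\ \cite{Aspeel23,Aspeel24} instead count the real numbers sent from a linear encoder to a linear decoder, over a finite horizon and without losses.
They reduce the minimization of this count to a rank minimization, which is solved heuristically.
They also observe that singular values bound from below the count needed to approximate a given controller.
To our knowledge, the achievable $\ell_2$-gain has not been characterized when packets are both limited in size and subject to unpredictable losses.

This paper gives such a characterization for linear plants with output feedback and a computing actuator.
To a plant with $n$ states and $m$ inputs and a gain $\gamma$, we assign a \emph{demand function} $N_\gamma(L)$.
For packets of $d$ real numbers, it defines the WHRT constraints
\begin{equation}\label{eq:intro}
 \text{at least } \lceil N_\gamma(L)/d\rceil \text{ successes in any } L \text{ attempts},
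\end{equation}
one for each $L$.
We prove the following.
\begin{itemize}
\item The constraints \eqref{eq:intro} are necessary for a gain below $\gamma$. This holds for all continuous encoders and decoders, including nonlinear ones that know future losses (Theorem~\ref{thm:nec}).
\item If acknowledgments are available and the packets are enlarged by the factor $2\lceil\log_2(1+n/d)\rceil$, the same constraints are sufficient for the gain $\gamma$. The scheme is linear and finite-dimensional, and it needs no graph (Theorem~\ref{thm:suf}).
\item If at least $r$ of any $s$ packets arrive, acknowledgments are available, and $d\geq ms/r$, no enlargement is needed. Three LMIs then give the exact optimal gain (Theorem~\ref{thm:exact}).
\item For linear schemes that do not know future losses, two loss models with identical window counts can require packet sizes that differ by a factor of order $\log(n/d)$ (Theorem~\ref{thm:log}).
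\end{itemize}
Thus, in this architecture, WHRT constraints determine the achievable performance up to a logarithmic factor in the packet size.

The comparison of demand and supply in every window is modeled on schedulability analysis \cite{Baruah}.
We also use the LMIs of $\mathcal{H}_\infty$-control \cite{Gahinet}, the cost-to-come of dynamic games \cite{Basar}, the Borsuk--Ulam argument for nonlinear widths \cite{DeVore}, and Parrott's theorem \cite{Parrott}, iterated as for nested information patterns \cite{Arveson}.
The main new step is Lemma~\ref{lem:serve}, which shows that one packet can prepare the actuator for many outage lengths at once.

Section~\ref{sec:setup} describes the setup, and Section~\ref{sec:nec} derives the necessary constraints.
Section~\ref{sec:info} introduces the information state on which the synthesis in Section~\ref{sec:syn} is based.
Section~\ref{sec:ex} revisits the example of \cite{Seidel}, and Section~\ref{sec:con} concludes.

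\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_2$-norm of a signal or the spectral norm of a matrix.
Further, $X[x]\coloneqq x^\top Xx$ and $(t)_+\coloneqq\max\{t,0\}$.
The index $\ind f$ of a quadratic form $f$ on a finite-dimensional space is the number of its \emph{nonnegative} eigenvalues.
Sylvester's law of inertia gives the following facts.
\begin{itemize}
\item[(I1)] The index is the least codimension of a subspace on which $f$ is negative definite, and the largest dimension of a subspace on which $f\geq0$. It does not increase if $f$ is decreased, restricted, or perturbed sufficiently little. If two forms agree on a subspace of codimension $c$, their indices differ by at most $c$.
\item[(I2)] Every subspace on which $f$ is negative definite is contained in such a subspace of codimension $\ind f$.
\item[(I3)] If $\pi$ is a linear surjection and $f$ is negative definite on $\ker\pi$, then $b\mapsto\max\{f(a):\pi a=b\}$ is a quadratic form with the same index as $f$.
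\end{itemize}

\section{SETUP}\label{sec:setup}
We consider the plant
\begin{equation}\label{eq:plant}
\begin{aligned}
 x_{k+1}&=Ax_k+Bu_k+B^ww_k+v_k\\
 z_k&=Cx_k+Du_k+D^ww_k\\
 y_k&=C^yx_k+D^yw_k
\end{aligned}
\end{equation}
with state $x_k\in\mathbb{R}^n$, $n\geq1$, actuator input $u_k\in\mathbb{R}^m$, performance input $w_k$, performance output $z_k$, and measurement $y_k$.
The signal $v_k$ only serves to define internal stability.
The matrices are real and otherwise arbitrary.
State feedback is the case $y_k=x_k$.

At every time $k\in\mathbb{N}_0$, the sensor sends a packet $p_k\in\mathbb{R}^d$ to the actuator.
The packet arrives if $\mu_k=1$ and is lost if $\mu_k=0$.

\subsection{WHRT constraints and loss models}
For a loss sequence $\mu$, let $\beta_k(L)\coloneqq\mu_k+\dots+\mu_{k+L-1}$.
The sequence satisfies the WHRT constraint $\anyWHRTC{r}{s}$ if $\beta_k(s)\geq r$ for all $k$ \cite{Bernat}.
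Since we want to derive such constraints, we start from a more general description of the losses.

\begin{definition}[Loss model]
A loss model is a nonempty set $\cL$ of loss sequences with two properties: the number of consecutive losses is uniformly bounded, and every finite pattern that occurs in a sequence of $\cL$ also occurs arbitrarily late in sequences of $\cL$.
Its \emph{supply function} and its \emph{longest burst} are
\begin{equation*}
 \beta(L)\coloneqq\min_{\mu\in\cL,\,k\geq0}\beta_k(L),\quad
 \alpha\coloneqq\max\{L:\beta(L)=0\}.
\end{equation*}
\end{definition}

The supply function starts at $\beta(0)=0$, grows in steps of zero or one, and is unbounded.
A single periodic sequence with at least one success is a loss model.
So is the set of all sequences that satisfy $\anyWHRTC{r}{s}$, $1\leq r\leq s$, since successes can be prepended.
For this set, $\alpha=s-r$ and
\begin{equation}\label{eq:supply}
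 \beta(js+i)=jr+(i-\alpha)_+,\quad j\geq0,\ 0\leq i<s.
\end{equation}
These minima are attained by the periodic sequence that alternates between $r$ successes and $s-r$ losses.
The other types of WHRT constraints in \cite{Bernat} and their conjunctions are covered as well, if they bound the bursts and attempts before time zero count as successful.

\subsection{Schemes with a computing actuator}
\begin{definition}[Scheme]
A scheme of size $d$ consists of maps
\begin{align*}
 p_k&=E_k(\mu;\,y_0,\dots,y_k)\in\mathbb{R}^d,\\
 u_k&=K_k(\mu;\,\mu_0p_0,\dots,\mu_kp_k)
\end{align*}
that are continuous for every fixed $\mu\in\cL$.
It is \emph{linear} if these maps are linear for every fixed $\mu$.
It is \emph{causal} if $E_k$ depends on $\mu$ only through $\mu_0,\dots,\mu_{k-1}$ and $K_k$ only through $\mu_0,\dots,\mu_k$.
\end{definition}

A causal scheme can be implemented if each packet is acknowledged before the next one is sent.
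A general scheme may also use future losses.
The switched and non-switched controllers of \cite{Seidel}, with the zero or the hold strategy, are causal linear schemes of size $m$.
Some regularity such as continuity is needed for the size to be meaningful, since otherwise one real number can encode a whole vector.

\subsection{$\ell_2$-performance}
\begin{definition}[$\ell_2$-performance]\label{def:perf}
A scheme has gain $\gamma$ on $\cL$ if there is a constant $c_0$ such that
\begin{align*}
 \|z\|&\leq\gamma\|w\|+c_0(|x_0|+\|v\|),\\
 \|x\|&\leq c_0(\|w\|+|x_0|+\|v\|)
\end{align*}
for all $\mu\in\cL$, all $x_0$, and all $w,v\in\ell_2$.
\end{definition}

For a uniformly exponentially stable linear closed loop with bounded coefficients, this is the usual requirement that $\|z\|\leq\gamma\|w\|$ for $x_0=0$ and $v=0$.
We denote by $\gopt(\cL,d)$ the infimum of the gains of all schemes of size $d$, and by $\glin(\cL,d)$ the infimum over the causal linear ones.

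\section{NECESSARY WHRT CONSTRAINTS}\label{sec:nec}
In this section, we show that a performance requirement forces the losses to satisfy a family of WHRT constraints.

\subsection{Demand function}
Let $\gamma>0$ and abbreviate $x'=Ax+Bu+B^ww$.
We call a pair $P,Y\succ0$ \emph{feasible} if, for all $(x,w)\neq0$,
\begin{align}
 \min_u\big(|z|^2+P[x']\big)&<P[x]+\gamma^2|w|^2,\label{eq:C}\\
 |z|^2+Y[x']&<Y[x]+\gamma^2|w|^2\notag\\
 &\qquad\text{if } u=0,\ y=0.\label{eq:F}
\end{align}
These are the two standard conditions of $\mathcal{H}_\infty$ output-feedback synthesis, and they are LMIs in $P^{-1}$ and $Y$, respectively \cite{Gahinet}.
Without losses, they are complemented by the coupling condition $P\prec Y$.
We lift this condition over $L$ open-loop steps.
Along the trajectories of \eqref{eq:plant} with $u=0$ and $v=0$, let
\begin{equation}\label{eq:Phi}
 \Phi_L\coloneqq\sum_{i=0}^{L-1}\big(|z_i|^2-\gamma^2|w_i|^2\big)+P[x_L]-Y[x_0].
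\end{equation}
This is a quadratic form in $(x_0,w_0,\dots,w_{L-1})$.
Its matrix is
\begin{equation*}
 M_L^\top\diag(P,I)M_L-\diag(Y,\gamma^2I),
\end{equation*}
where $M_L$ maps these variables to $(x_L,z_0,\dots,z_{L-1})$.
For $L\geq1$, $M_L$ consists of the lifted open-loop matrices of \cite{Seidel}.

\begin{definition}[Demand function]
The demand $N_\gamma(L)$, $L\in\mathbb{N}_0$, is the minimum of $\ind\Phi_L$ over all feasible pairs.
It is infinite if there is no feasible pair.
\end{definition}

The demand does not depend on the loss model or on the packet size.
The condition $N_\gamma(0)=0$ is the classical solvability test for the $\mathcal{H}_\infty$ problem.

\subsection{Necessity result}
\begin{theorem}[Necessary constraints]\label{thm:nec}
If a scheme of size $d$ has a gain smaller than $\gamma$ on a loss model $\cL$, then
\begin{equation}\label{eq:main}
 N_\gamma(L)\leq d\,\beta(L)\qquad\forall L\in\mathbb{N}_0.
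\end{equation}
In particular, every $\mu\in\cL$ satisfies the WHRT constraints \eqref{eq:intro}.
\end{theorem}
\begin{proof}
Choose $\gamma_1$ strictly between the gain of the scheme and $\gamma$, and let
\begin{equation*}
 \rho\coloneqq|z|^2+\delta|x|^2-\gamma_1^2|w|^2-\delta^{-1}|v|^2.
\end{equation*}
For sufficiently small $\delta>0$, Definition~\ref{def:perf} and Young's inequality give $\sum_{k\geq0}\rho_k\leq0$ for every closed-loop run with $x_0=0$.
By setting the disturbances to zero from time $T$ on, we obtain
\begin{equation}\label{eq:diss}
 \textstyle\sum_{k<T}\rho_k\leq0\qquad\forall T.
\end{equation}
For fixed $\mu$, the run without disturbances has $x=0$ and $z=0$, so its inputs lie in $\ker B\cap\ker D$.
The same inputs are applied in any run as long as all measurements are zero.
During that time, the plant therefore evolves as if $u=0$.

\emph{Step 1: a feasible pair.}
Let $V_0=0$ and
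\begin{equation*}
 V_{t+1}[x]\coloneqq\sup_{w,v}\min_u\big(\rho+V_t[x'+v]\big).
\end{equation*}
We claim that these are quadratic forms with $0\preceq V_t\preceq\delta^{-1}I$, and that the suprema are attained.
Suppose this holds up to $t$.
With $w_0=0$ and $v_0=x$, the disturbance reaches $x_1=x$ with $\rho_0=-\delta^{-1}|x|^2$.
It can then apply any $(w,v)$, followed by the maximizers for $V_t,\dots,V_1$.
Whatever the inputs are, these steps contribute at least $\min_u(\rho+V_t[x'+v])$ to the sum in \eqref{eq:diss}.
Hence $V_{t+1}[x]\leq\delta^{-1}|x|^2$.
A finite partial supremum of a quadratic form is attained and is again a quadratic form, and the choice $(w,v)=0$ shows $V_{t+1}\succeq\delta I$.
This proves the claim.
The recursion is monotone, so $V_t$ increases and converges.

For $t\geq1$, let $U_t[x]$ be the infimum of $-\sum_{k<t}\rho_k$ over all trajectories of \eqref{eq:plant} with $x_0=0$, $x_t=x$, and $u_k=0$, $y_k=0$ for $k<t$.
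Such trajectories exist, since $v_{t-1}$ is free.
They are reproduced in closed loop, so the minimized form is nonnegative by \eqref{eq:diss}.
Thus $U_t\succeq0$, and there is a minimizer that is linear in $x$.
Delaying a trajectory by one step shows $U_{t+1}\preceq U_t$, so $U_t$ converges.
Appending one step shows $U_{t+1}[x']\leq U_t[x]-\rho$ if $u=0$, $v=0$, and $y=0$.

Now take $P=V_t$ and $Y=U_t$.
In both \eqref{eq:C} and \eqref{eq:F}, the left-hand side minus the right-hand side is at most
\begin{equation*}
 \Delta_t-\delta|x|^2-(\gamma^2-\gamma_1^2)|w|^2,
\end{equation*}
with $\Delta_t=(V_{t+1}-V_t)[x]$ and $\Delta_t=(U_t-U_{t+1})[x']$, respectively.
Both inequalities therefore hold for large $t$.
Fix such a $t\geq1$, and fix $\eta>0$ so small that $P=V_t$, $Y=U_t+\eta I$ is feasible.

\emph{Step 2: two runs that the actuator cannot distinguish.}
Suppose that $\ind\Phi_L>d\beta(L)$ for this pair.
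Then $\Phi_L\geq0$ on a subspace of dimension $d\beta(L)+1$.
Choose $\mu\in\cL$ and $k\geq t$ with $\beta_k(L)=\beta(L)$.

To a point $b=(x,w_0,\dots,w_{L-1})$ of the subspace, we assign a disturbance that is linear in $b$.
It is zero before time $k-t$, then follows the minimizer for $U_t[x]$ to reach $x_k=x$, and then applies $w_0,\dots,w_{L-1}$ with $v=0$.
The packets sent before time $k$ do not depend on $b$.
The packets that arrive at the times $k,\dots,k+L-1$ form a continuous function of $b$ with values in $\mathbb{R}^{d\beta(L)}$.
By the Borsuk--Ulam theorem, a continuous map from the unit sphere of $\mathbb{R}^{j+1}$ to $\mathbb{R}^j$ takes equal values at some pair of antipodal points.
Hence there is $b\neq0$ such that the runs for $b$ and $-b$ have the same inputs up to time $k+L-1$.

Continue each of the two runs for $t$ steps with the maximizers for $V_t,\dots,V_1$.
This contributes at least $P[x_{k+L}]$.
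In the window, the states and outputs of the two runs are a common response to the inputs, plus or minus the open-loop response to $b$.
By the parallelogram law, the average of the two sums in \eqref{eq:diss} is at least
\begin{equation*}
 \Phi_L(b)+\eta|x|^2+(\gamma^2-\gamma_1^2)\textstyle\sum_{i<L}|w_i|^2>0,
\end{equation*}
which contradicts \eqref{eq:diss}.
\end{proof}

Theorem~\ref{thm:nec} also applies to the zero and the hold strategy, so it provides lower bounds for the designs of \cite{Seidel}.
For long windows, it yields a counterpart of Landau's sampling bound \cite{Landau}: the number of reals delivered per step must cover the bandwidth on which feedback is needed.

\begin{corollary}\label{cor:landau}
Let $n_\gamma(\theta)$ be the number of singular values greater than $\gamma$ of $G(e^{\mathrm{i}\theta})=D^w+C(e^{\mathrm{i}\theta}I-A)^{-1}B^w$.
If a scheme of size $d$ has gain $\gamma$ under $\anyWHRTC{r}{s}$, then
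\begin{equation*}
 \frac{1}{2\pi}\int_0^{2\pi}n_\gamma(\theta)\,\mathrm{d}\theta\leq\frac{dr}{s}.
\end{equation*}
\end{corollary}
\begin{proof}
Let $\gamma_1>\gamma$.
Take an $L$-th root of unity $e^{\mathrm{i}\theta}$ that is not an eigenvalue of $A$, and a right singular vector $\hat w$ of $G(e^{\mathrm{i}\theta})$ with singular value greater than $\gamma_1$.
The input $w_k=e^{\mathrm{i}k\theta}\hat w$ has an open-loop trajectory with $x_L=x_0$ and $z_k=G(e^{\mathrm{i}\theta})w_k$.
For different roots or orthogonal singular vectors, these trajectories are orthogonal both in $w$ and in $z$.
On the part of their span with $x_0=0$, the Hermitian extension of $\Phi_L$ at level $\gamma_1$ is therefore nonnegative, for every pair $P,Y$.
Hence $N_{\gamma_1}(L)\geq\sum_\theta n_{\gamma_1}(\theta)-n$.
Since $G$ is rational, $n_{\gamma_1}$ is piecewise constant.
Divide by $L$, use \eqref{eq:main} and \eqref{eq:supply}, and let first $L\to\infty$ and then $\gamma_1\downarrow\gamma$.
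\end{proof}

\section{INFORMATION STATE}\label{sec:info}
We now prepare the converse of Theorem~\ref{thm:nec}.
The idea is to summarize the knowledge of the actuator in a matrix $X$ with $P\prec X\preceq Y$, where $X=Y$ means that it knows as much as the sensor.
The index of \eqref{eq:Phi} with $X$ in place of $Y$ then acts as a backlog for the next $L$ steps.
Packets are chosen to reduce these backlogs.

\subsection{Regularization}
To avoid rank assumptions on the plant and to obtain internal stability, we introduce $\varepsilon>0$ and write
\begin{align*}
 \bar w&\coloneqq(w,v/\varepsilon),\\
 x^+&\coloneqq(1+\varepsilon)(Ax+Bu+B^ww+v),\\
 \sigma&\coloneqq|z|^2+\varepsilon^2|x|^2-\gamma^2|\bar w|^2.
\end{align*}
Given $P$, let $\nu(X,L)$ be the index of the form
\begin{equation}\label{eq:nu}
 \textstyle\sum_{i<L}\sigma_i+P[x_L]-X[x_0]
\end{equation}
in $(x_0,\bar w_0,\dots,\bar w_{L-1})$, where $x_{i+1}=x_i^+$ and $u=0$.

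\begin{lemma}\label{lem:ric}
Suppose that a feasible pair exists, and let $H\in\mathbb{N}_0$.
For sufficiently small $\varepsilon$, there are $P,Y\succ0$ with the following properties.
\begin{itemize}
\item[(a)] We have $\sigma+P[x^+]-P[x]=|e|^2-|\omega|^2$. Here, $e\in\mathbb{R}^m$ is linear in $(x,u,\bar w)$ and can be made zero by the choice of $u$, and $(x,\bar w)\mapsto(x,\omega)$ is a linear bijection.
\item[(b)] For $u=0$, the form $Y[x]-\sigma$ is positive definite on $\{(x,\bar w):y=0\}$. Its minimum on this subspace subject to $x^+=\chi$ is $Y[\chi]$, for every $\chi\in\mathbb{R}^n$.
\item[(c)] $\nu(Y,L)\leq N_\gamma(L)$ for $0\leq L\leq H$.
\end{itemize}
\end{lemma}
\begin{proof}
For each $L\leq H$, choose a feasible pair $(\hat P_L,\hat Y_L)$ that attains $N_\gamma(L)$.
As $\varepsilon\to0$, the regularized forms tend to the original ones plus a decoupled negative definite term in the new variables $v/\varepsilon$.
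For small $\varepsilon$, each of the finitely many pairs therefore satisfies, for all $(x,\bar w)\neq0$,
\begin{align}
 \min_u\big(\sigma+\hat P_L[x^+]\big)&<\hat P_L[x],\label{eq:Ce}\\
 \sigma+\hat Y_L[x^+]&<\hat Y_L[x]\quad\text{if }u=0,\ y=0.\label{eq:Fe}
\end{align}
By (I1), the form \eqref{eq:nu} built from $(\hat P_L,\hat Y_L)$ also has index at most $N_\gamma(L)$.

Let $P^{(0)}=0$ and
\begin{equation*}
 P^{(t+1)}[x]=\max_{\bar w}\min_u\big(\sigma+P^{(t)}[x^+]\big).
\end{equation*}
By induction and \eqref{eq:Ce}, the inner minimum is uniformly strictly concave in $\bar w$, and $0\preceq P^{(t)}\preceq\hat P_L$ for all $L\leq H$.
Since $P^{(1)}\succeq\varepsilon^2I$, the sequence increases to a limit $P\succ0$.
For $t\geq1$, the Hessians in $u$ are uniformly positive definite modulo $\ker B\cap\ker D$, and inputs in this kernel have no effect.
The recursion thus passes to the limit.
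Completing the squares, first in $u$ and then in $\bar w$, gives (a).

Let $Y^{(0)}=\gamma^2(\varepsilon+\varepsilon^2)^{-2}I$ and
\begin{equation*}
 Y^{(t+1)}[\chi]=\min\{Y^{(t)}[x]-\sigma:\ u=0,\,y=0,\,x^+=\chi\}.
\end{equation*}
For $(x,u,w)=0$, we have $-\sigma=Y^{(0)}[x^+]$.
This shows $Y^{(1)}\preceq Y^{(0)}$ and, with \eqref{eq:Fe}, $\hat Y_L\preceq Y^{(0)}$.
By induction and \eqref{eq:Fe}, the minimized forms are uniformly positive definite, and $Y^{(t)}$ decreases and stays above every $\hat Y_L$.
Its limit $Y$ is therefore a fixed point, which gives (b).
Finally, $P\preceq\hat P_L$ and $Y\succeq\hat Y_L$ imply (c).
\end{proof}

From now on, $P$ and $Y$ denote the limits of these two Riccati recursions.
By (a), the form \eqref{eq:nu} equals
\begin{equation*}
 (P-X)[x_0]+\textstyle\sum_{i<L}\big(|e_i|^2-|\omega_i|^2\big),
\end{equation*}
where $(x_0,\omega_0,\dots,\omega_{L-1})$ can be used as coordinates.
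One more step adds a negative definite term in a new variable and a nonnegative term of rank at most $m$.
Moreover, the form does not depend on $X$ on the subspace $x_0=0$.
Hence, by (I1),
\begin{gather}
 \nu(X,L)\leq\nu(X,L+1)\leq\nu(X,L)+m,\label{eq:mono}\\
 \nu(X,L)\leq\nu(Y,L)+n.\label{eq:n}
\end{gather}

\subsection{Update of the information state}
The sensor stores undelivered information in a vector $\zeta\in\mathbb{R}^n$.
Let $\cA$ be the space of all $a=(x,\zeta,\bar w)$, and let
\begin{equation*}
 \cS^0\coloneqq\{a\in\cA:\ \zeta=0,\ y=0\}
\end{equation*}
be the part of it that the sensor does not see.
A subspace $\cS$ with $\cS^0\subseteq\cS\subseteq\cA$ and codimension $c$ is the kernel of $c$ linear functions of $(\zeta,y)$.
It thus describes a packet of size $c$, and a lost packet corresponds to $\cS=\cA$.
All subspaces $\cS$ below contain $\cS^0$.

For $P\prec X\preceq Y$, define
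\begin{equation*}
 g_X(a)\coloneqq X[x]+|\zeta-(Y-X)^{1/2}x|^2-\sigma,
\end{equation*}
where $\sigma$ and the successor $x^+(a)$ are evaluated at $u=0$.
Let $\iota_X(\cS,L)$ be the index of
\begin{equation}\label{eq:iota}
 \textstyle\sum_{i<L}\sigma_i+P[x_L]-g_X(a)
\end{equation}
in the variables $a\in\cS$ and $\bar w_0,\dots,\bar w_{L-1}$.
The trajectory is as in \eqref{eq:nu} and starts at $x_0=x^+(a)$.

\begin{lemma}\label{lem:update}
For all $L$, we have $\iota_X(\cA,L)=\nu(X,L+1)$ and $\iota_X(\cS^0,L)=\nu(Y,L)$.
If $\iota_X(\cS,0)=0$, then
\begin{equation}\label{eq:update}
 X^+[\chi]\coloneqq\min\{g_X(a):\ a\in\cS,\ x^+(a)=\chi\}
\end{equation}
satisfies $P\prec X^+\preceq Y$ and $\nu(X^+,L)=\iota_X(\cS,L)$ for all $L$.
\end{lemma}
\begin{proof}
The first identity follows from (I3) by maximizing over $\zeta$.
On $\cS^0$, we have $g_X=Y[x]-\sigma$, and $a\mapsto x^+(a)$ is onto because $v$ is free.
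Lemma~\ref{lem:ric}(b) and (I3) then give the second identity.

If $\iota_X(\cS,0)=0$, then $g_X(a)>P[x^+(a)]\geq0$ for all nonzero $a\in\cS$.
Hence the minimum in \eqref{eq:update} is attained and $X^+\succ P$.
From $\cS\supseteq\cS^0$ we obtain $X^+\preceq Y$, and the last identity is again (I3).
\end{proof}

\subsection{Choice of a packet}
A packet of size $c$ can reduce a backlog by at most $c$, and not below $\nu(Y,L)$.
The difficulty is that the sensor does not know which $L$ will matter.
The next lemma serves all $L$ up to a given length with the same packet.

\begin{lemma}\label{lem:serve}
Let $P\prec X\preceq Y$, $M\in\mathbb{N}_0$, and $c\geq1$ be an integer.
There is a subspace $\cS\supseteq\cS^0$ of codimension at most $c$ such that, for all $L=0,\dots,M$,
\begin{equation*}
 \iota_X(\cS,L)\leq\max\{\nu(Y,M),\ \nu(X,L+1)-c\}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\Omega$ be the space of all $(\omega_0,\dots,\omega_{M-1})$, and put $\cV=\cA\times\Omega$ and $\cV^0=\cS^0\times\Omega$.
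On $\cV$, consider the forms
\begin{equation*}
 f_L\coloneqq P[x^+(a)]-g_X(a)+\sum_{i<L}|e_i|^2-\sum_{i<M}|\omega_i|^2.
\end{equation*}
They satisfy $f_0\leq\dots\leq f_M$.
By Lemma~\ref{lem:ric}(a), $f_L$ is the form \eqref{eq:iota} plus a decoupled negative definite term in $\omega_L,\dots,\omega_{M-1}$.
Its index on $\cS\times\Omega$ is therefore $\iota_X(\cS,L)$.

By Lemma~\ref{lem:update}, $f_M$ is negative definite on a subspace $\cU$ of codimension $\nu(Y,M)$ in $\cV^0$.
Using (I2) and the ordering of the forms, we extend it successively to a chain
\begin{equation*}
 \cU\subseteq\cU_M\subseteq\dots\subseteq\cU_0,
\end{equation*}
where $f_L$ is negative definite on $\cU_L$, and $\cU_L$ has codimension $\nu(X,L+1)$ in $\cV$.
Let $\cW_L\coloneqq\cU_L+\cV^0$.
Since $\cU\subseteq\cU_L\cap\cV^0$,
\begin{equation}\label{eq:codim}
 \dim\cW_L-\dim\cU_L\leq\nu(Y,M).
\end{equation}
Refine the chain $\cV^0\subseteq\cW_M\subseteq\dots\subseteq\cW_0\subseteq\cV$ so that every intermediate dimension occurs.
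Let $\cW$ be its member of codimension $c$ in $\cV$, or $\cW=\cV^0$ if there is no such member.
Since $\cW\supseteq\cV^0$, we have $\cW=\cS\times\Omega$ for some $\cS\supseteq\cS^0$ of codimension at most $c$.

If $\cW\subseteq\cW_L$, the index of $f_L$ on $\cW$ is at most $\nu(Y,M)$ by \eqref{eq:codim}.
Otherwise, $\cW$ has codimension $c$ and contains $\cU_L$, so the index is at most $\nu(X,L+1)-c$.
\end{proof}

\subsection{Realization as a scheme}
A \emph{packet rule} of size $d$ assigns to every $X$ with $P\prec X\preceq Y$ a subspace $\cS(X)\supseteq\cS^0$ of codimension at most $d$.
Given $\mu$, start at $X_0=Y$ and put $\cS_k=\cS(X_k)$ if $\mu_k=1$ and $\cS_k=\cA$ otherwise.
Obtain $X_{k+1}$ from $X_k$ and $\cS_k$ by \eqref{eq:update}.
We call the rule \emph{safe} on $\cL$ if $P\prec Y$ and $\iota_{X_k}(\cS_k,0)=0$ for all $k$ and all $\mu\in\cL$, so that this recursion is well defined.

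\begin{lemma}\label{lem:real}
A packet rule of size $d$ that is safe on $\cL$ yields a causal linear scheme of size $d$ with gain $\gamma$ on $\cL$.
Apart from the matrix $X_k$, the actuator has $n$ states and the sensor has $2n$ states.
The closed loop is uniformly exponentially stable.
\end{lemma}
\begin{proof}
We use Parrott's theorem \cite{Parrott} in the following form.
Let $F$ be a linear map between Euclidean spaces, $\cK$ a subspace of its domain, and $\cR$ a subspace of its codomain.
Suppose that $|Fb|\leq|b|$ for all $b\in\cK$, and that $\operatorname{dist}(Fb,\cR)\leq|b|$ for all $b$.
Then there is a linear map $\Theta$ with values in $\cR$ that vanishes on $\cK$ and satisfies $\|F+\Theta\|\leq1$.

Let $\xi\in\mathbb{R}^n$ be the state of the actuator, and define
\begin{align*}
 W_k(x,\zeta,\xi)\coloneqq P[x]&+|\xi-(X_k-P)^{1/2}x|^2\\
 &+|\zeta-(Y-X_k)^{1/2}x|^2.
\end{align*}
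Since $0\prec P\prec X_k\preceq Y$, these forms are uniformly bounded and uniformly positive definite.
Note that $W_k(x,0,0)=Y[x]$, that $\min_\zeta W_k(x,\zeta,0)=X_k[x]$, and that $\min_{\zeta,\xi}W_k=P[x]$.

We seek linear laws for $u$, $\zeta^+$, and $\xi^+$ such that
\begin{multline}\label{eq:step}
 |z|^2+\varepsilon^2|x|^2+W_{k+1}(x^+,\zeta^+,\xi^+)\\
 \leq W_k(x,\zeta,\xi)+\gamma^2|\bar w|^2.
\end{multline}
Regard the right-hand side as a squared norm of $(x,\zeta,\xi,\bar w)$ and the left-hand side as a squared norm of $(z,\varepsilon x,x^+,\zeta^+,\xi^+)$.
Let $F$ be the map between these two vectors for $(u,\zeta^+,\xi^+)=0$.

First, restrict the domain to $\xi=0$ and $a\in\cS_k$.
Take $\cK=\cS^0$, and let $\cR$ consist of the directions of $\zeta^+$.
The first hypothesis of Parrott's theorem reads $\sigma+Y[x^+]\leq Y[x]$ on $\cS^0$, which holds by Lemma~\ref{lem:ric}(b).
The second reads $X_{k+1}[x^+(a)]\leq g_{X_k}(a)$ on $\cS_k$, which holds by \eqref{eq:update}.
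We obtain a law $\Theta_1$ for $\zeta^+$ that vanishes on $\cS^0$.
It can thus be written as a linear function of $(\zeta,y)$, which extends it to the whole domain.

Second, consider $F+\Theta_1$ on the whole domain.
Take $\cK=\{\xi=0,\ a\in\cS_k\}$, and let $\cR$ consist of all changes of the output vector caused by $(u,\zeta^+,\xi^+)$.
The first hypothesis has just been established.
The squared distance in the second one is
\begin{equation*}
 \min_u\big(|z|^2+\varepsilon^2|x|^2+P[x^+]\big)\leq P[x]+\gamma^2|\bar w|^2
\end{equation*}
by Lemma~\ref{lem:ric}(a), so it holds as well.
We obtain a correction that vanishes on $\cK$ and achieves \eqref{eq:step}.

Let the packet $p_k$ be a linear function of $(\zeta_k,y_k)$ whose kernel in $\cA$ is $\cS(X_k)$.
The correction is then a linear function of $(\xi_k,\mu_kp_k)$, so the actuator can compute $u_k$ and $\xi^+$.
The sensor keeps a copy of $\xi_k$, and it computes $\xi^+$ and $\zeta^+$ once $\mu_k$ is acknowledged.
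Since $X_k$ depends only on $\mu_0,\dots,\mu_{k-1}$, the scheme is causal.

Set $\zeta_0=\xi_0=0$ and $(\zeta_{k+1},\xi_{k+1})=(\zeta^+,\xi^+)/(1+\varepsilon)$.
Along the closed loop with \eqref{eq:plant}, inequality \eqref{eq:step} becomes $(1+\varepsilon)^2W_{k+1}\leq W_k-\sigma_k$.
This gives uniform exponential stability.
Summation yields
\begin{equation*}
 \|z\|^2+\varepsilon^2\|x\|^2\leq Y[x_0]+\gamma^2\|w\|^2+\gamma^2\varepsilon^{-2}\|v\|^2,
\end{equation*}
which implies both bounds in Definition~\ref{def:perf}.
\end{proof}

\section{CONTROLLER SYNTHESIS}\label{sec:syn}
It remains to find safe packet rules.
We divide each packet into parts that are responsible for different time scales.

\subsection{Sufficiency of the WHRT constraints}
\begin{theorem}[Sufficient constraints]\label{thm:suf}
Let $\cL$ be a loss model, $J\coloneqq\lceil\log_2(1+n/d)\rceil$, and $H$ the least $L$ with $\beta(L)=2^J-1$.
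If $N_\gamma(L)\leq d\beta(L)$ for $0\leq L\leq H$, then a causal linear scheme of size $2dJ$ has gain $\gamma$ on $\cL$.
It has the properties stated in Lemma~\ref{lem:real}.
\end{theorem}
\begin{proof}
Take $P$ and $Y$ from Lemma~\ref{lem:ric}.
Let $c\coloneqq2d$, and let $h_j$ be the least $L$ with $\beta(L)=2^j-1$, so that $0=h_0<\dots<h_J=H$.
Then $\beta(h_{j+1}-1)=2\beta(h_j)$ and $n\leq d\beta(H)$.
With Lemma~\ref{lem:ric}(c), this gives
\begin{align}
 \nu(Y,h_{j+1}-1)&\leq c\,\beta(h_j),\quad 0\leq j<J,\label{eq:levels}\\
 \nu(Y,H)+n&\leq c\,\beta(H).\label{eq:top}
\end{align}
Let $\cS(X)$ be the intersection of the $J$ subspaces that Lemma~\ref{lem:serve} provides for $M=h_1-1,\dots,h_J-1$.
Its codimension is at most $cJ$.

Fix $\mu\in\cL$.
We show by induction on $k$ that $X_k$ is defined, that $P\prec X_k\preceq Y$, and that
\begin{equation}\label{eq:inv}
 \nu(X_k,L)\leq c\,\beta_k(L),\qquad 0\leq L\leq H.
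\end{equation}
The right-hand side involves future losses, but it is used only in the analysis.
For $k=0$, \eqref{eq:inv} follows from \eqref{eq:levels}, \eqref{eq:top}, and the monotonicity of $\nu(Y,\cdot)$ and $\beta$.
Its case $L=0$ states that $P\prec Y$.

Assume the claim for $k$, and let $h_j\leq L<h_{j+1}$.
If $\mu_k=0$, Lemma~\ref{lem:update} gives
\begin{equation*}
 \iota_{X_k}(\cS_k,L)=\nu(X_k,L+1)\leq c\beta_k(L+1)=c\beta_{k+1}(L).
\end{equation*}
If $\mu_k=1$, then $\cS_k$ is contained in the subspace chosen for $M=h_{j+1}-1$.
Lemma~\ref{lem:serve} and \eqref{eq:levels} give
\begin{align*}
 \iota_{X_k}(\cS_k,L)&\leq\max\{c\beta(h_j),\ c\beta_k(L+1)-c\}\\
 &\leq c\beta_{k+1}(L).
\end{align*}
In both cases, $L=0$ yields $\iota_{X_k}(\cS_k,0)=0$.
By Lemma~\ref{lem:update}, $X_{k+1}$ is defined, satisfies $P\prec X_{k+1}\preceq Y$, and fulfills \eqref{eq:inv} for $L<H$.
For $L=H$, \eqref{eq:inv} follows from \eqref{eq:n} and \eqref{eq:top}.
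The rule is therefore safe, and Lemma~\ref{lem:real} completes the proof.
\end{proof}

Let $\gwin(\cL,d)$ be the infimum of all $\gamma$ that satisfy \eqref{eq:main}.
It depends on $\cL$ only through the supply function.
Theorems~\ref{thm:nec} and~\ref{thm:suf} combine to our main result.

\begin{corollary}\label{cor:main}
For every plant \eqref{eq:plant}, every loss model $\cL$, and every $d\geq1$,
\begin{equation*}
 \glin\big(\cL,\,2d\lceil\log_2(1+n/d)\rceil\big)\leq\gwin(\cL,d)\leq\gopt(\cL,d).
\end{equation*}
\end{corollary}

Hence, a logarithmic enlargement of the packets makes up for three advantages at once: nonlinear processing, knowledge of future losses, and any knowledge about the loss model beyond its window counts.

The scheme depends on $\cL$ only through the lengths $h_j$.
Under $\anyWHRTC{r}{s}$, we have $H\leq s(2n+1)$.
Once $P$ and $Y$ are known, each step thus consists of polynomially many matrix factorizations of polynomial size in $s$ and the plant dimensions.
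Moreover, the proof uses only \eqref{eq:levels} and \eqref{eq:top}.
Any integers $c\geq1$ and $0=h_0<\dots<h_J$ that pass these $J+1$ eigenvalue counts give a scheme of size $cJ$, which can be smaller than the worst-case bound.

\subsection{Exact optimal gain}
If the link can carry $m$ numbers per step with a latency of $\alpha$ steps, the gap in Corollary~\ref{cor:main} closes.

\begin{theorem}[Exact optimal gain]\label{thm:exact}
Suppose that $d\beta(L)\geq m(L-\alpha)$ for all $L$.
Under $\anyWHRTC{r}{s}$, this holds if $d\geq ms/r$.
Then $\gwin(\cL,d)=\gopt(\cL,d)=\glin(\cL,d)$.
Their common value is the infimum of all $\gamma$ for which \eqref{eq:C}, \eqref{eq:F}, and
\begin{equation}\label{eq:lmi}
 \begin{bmatrix}\diag(Y,\gamma^2I)&M_\alpha^\top\\ M_\alpha&\diag(P^{-1},I)\end{bmatrix}\succ0
\end{equation}
have a common solution.
For fixed $\gamma$, these are three LMIs in $P^{-1}$ and $Y$.
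\end{theorem}
\begin{proof}
By \eqref{eq:supply}, $\beta(L)\geq\frac{r}{s}(L-\alpha)$ under $\anyWHRTC{r}{s}$, which proves the claim about this constraint.
By a Schur complement, the three LMIs are solvable if and only if $N_\gamma(\alpha)=0$.
This condition is part of \eqref{eq:main}, since $\beta(\alpha)=0$.
As $\gwin\leq\gopt\leq\glin$, it suffices to construct a safe packet rule of size $d$ when $N_\gamma(\alpha)=0$.

Apply Lemma~\ref{lem:ric} with $H=\alpha$, so that $\nu(Y,L)=0$ for $L\leq\alpha$ by \eqref{eq:mono}.
Take $\cS(X)$ from Lemma~\ref{lem:serve} with $M=\alpha$ and $c=d$.
Write $L'\coloneqq\min\{L,\alpha\}$ and
\begin{equation*}
 \hat\nu(X,L)\coloneqq\nu(X,L')+m(L-\alpha)_+.
\end{equation*}
We show by induction that $X_k$ is defined and that $\hat\nu(X_k,L)\leq d\beta_k(L)$ for all $L$.
For $k=0$, this is the assumption on $\beta$.
Next, observe that
\begin{equation*}
 \nu(X_k,L'+1)+m(L-\alpha)_+\leq\hat\nu(X_k,L+1).
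\end{equation*}
This is an equality for $L<\alpha$ and follows from \eqref{eq:mono} for $L\geq\alpha$.
Lemmas~\ref{lem:update} and~\ref{lem:serve} therefore give
\begin{align*}
 &\iota_{X_k}(\cS_k,L')+m(L-\alpha)_+\\
 &\quad\leq\max\{m(L-\alpha)_+,\ \hat\nu(X_k,L+1)-d\mu_k\}\\
 &\quad\leq d\beta_{k+1}(L).
\end{align*}
The case $L=0$ shows $\iota_{X_k}(\cS_k,0)=0$.
By Lemma~\ref{lem:update}, $X_{k+1}$ is defined and the left-hand side equals $\hat\nu(X_{k+1},L)$.
The rule is thus safe, and Lemma~\ref{lem:real} applies.
\end{proof}

That only the longest burst matters for large packets is in line with \cite{Mirkin,Antunes}.
Theorem~\ref{thm:exact} adds that $\lceil ms/r\rceil$ numbers per packet already reach this optimum, whatever the plant order.
For instance, with one input and $r\geq s/2$, two numbers per packet suffice for every window length.

No smaller packet size works for all plants.
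For $r<s$, consider $y_k=w_k\in\mathbb{R}^m$ and $z_k=u_k-w_{k-\alpha}$.
Packets that hold the last $\alpha+1$ measurements give gain zero, so the optimal gain is zero for all $d\geq ms/r$.
For $d<ms/r$, it is at least one by Corollary~\ref{cor:landau}.

\subsection{Necessity of the logarithmic factor}
For causal linear schemes, the logarithm in Theorem~\ref{thm:suf} cannot be removed by a better choice of the demand function.
It is inherent in describing losses by window counts.

\begin{theorem}[Lower bound on the packet size]\label{thm:log}
Let $n,d,d'$ be positive integers with
\begin{equation*}
 \vartheta\coloneqq\frac{d}{2d'}\ln\frac{n+1}{d'+1}>1,
\end{equation*}
and let $r\coloneqq2\lceil n/d\rceil$.
Let $\cL$ be given by $\anyWHRTC{r}{2r}$, and let $\cL^\circ$ consist of the single sequence that alternates between $r$ successes and $r$ losses.
These two models have the same supply function.
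Nevertheless, for every $\kappa>0$ there is a plant of order $n$ with $y=x$ such that
\begin{equation*}
 \glin(\cL,d')>\kappa\,\glin(\cL^\circ,d)\geq\kappa\,\gwin(\cL,d).
\end{equation*}
\end{theorem}
\begin{proof}
The supply functions agree by \eqref{eq:supply}, so the second inequality follows from Theorem~\ref{thm:nec}.
Let $a_j\coloneqq\Gamma^{d/(2j)}$, where $\Gamma$ is so large that $a_n\geq2$.
With $A=\diag(a_1,\dots,a_n)$, consider
\begin{equation*}
 x_{k+1}=Ax_k+u_k+w_k+v_k,\qquad z_k=A^{-r}x_k.
\end{equation*}

\emph{Upper bound for $\cL^\circ$.}
Assign the $j$-th state $x^j$ to the group $i=\lceil j/d\rceil\leq r/2$.
In each run of $r$ successes, send the states of group $i$ in the $i$-th and in the $i$-th last packet.
Whenever $x^j$ arrives, the actuator applies $u^j=-a_jx^j$, and otherwise it applies $u^j=0$.
Successive cancellations of $x^j$ are at most $r+2i-1$ steps apart.
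The gain from $w^j$ to $z^j$ is therefore at most
\begin{equation*}
 a_j^{-r}\textstyle\sum_{t=0}^{r+2i-2}a_j^t\leq2a_j^{2i-2}\leq2\Gamma,
\end{equation*}
where we used $(i-1)d<j$.
The effects of $x_0$ and $v$ also vanish after boundedly many steps.
Hence $\glin(\cL^\circ,d)\leq2\Gamma$.

\emph{Lower bound for $\cL$.}
Let a causal linear scheme of size $d'$ have gain $\gamma$ on $\cL$.
Run it without losses, with $x_0=0$, $v=0$, and independent standard Gaussian vectors $w_k$.
For $k\geq1$, let $\Sigma_k\succeq I$ be the conditional covariance of $x_k$ given $p_0,\dots,p_{k-1}$.

The sequence whose only losses are at the times $k,\dots,k+r-1$ belongs to $\cL$.
By causality, it produces the same $x_k$ and the same $p_0,\dots,p_{k-1}$.
If $w_i=0$ for $i\geq k$, its output $z_{k+r}$ equals $x_k$ plus a linear function of these packets.
The map from $(w_0,\dots,w_{k-1})$ to $z_{k+r}$ has norm at most $\gamma$.
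It follows that $\Sigma_k\preceq\gamma^2I$, and in particular $\gamma\geq1$.

Let $Q_k\coloneqq A\Sigma_kA+I\preceq2\gamma^2A^2$.
Conditioning on $p_k$ lowers the covariance of $x_k$ by a matrix of rank at most $d'$, so $Q_k-\Sigma_{k+1}\succeq0$ has rank at most $d'$.
Note that $d'<n$ because $\vartheta>1$.
By interlacing, the $(i+d')$-th largest eigenvalue of $Q_k$ is at most the $i$-th largest eigenvalue of $\Sigma_{k+1}$.
Together with $\Sigma_{k+1}\succeq I$, this gives
\begin{equation*}
 \det\Sigma_k\prod_{j=1}^na_j^2\leq\det Q_k\leq\det\Sigma_{k+1}\prod_{j=1}^{d'}2\gamma^2a_j^2.
\end{equation*}
Since $1\leq\det\Sigma_k\leq\gamma^{2n}$ for all $k\geq1$, we must have
\begin{equation*}
 (2\gamma^2)^{d'}\geq\prod_{j=d'+1}^na_j^2\geq\Gamma^{d\ln\frac{n+1}{d'+1}}.
\end{equation*}
Thus $\gamma\geq\Gamma^\vartheta/\sqrt2$, which exceeds $2\kappa\Gamma$ for large $\Gamma$.
\end{proof}

As $n/d\to\infty$, the hypothesis allows $d'=(\frac12-o(1))\,d\ln(n/d)$, which matches Theorem~\ref{thm:suf} up to a constant factor.
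The reason for the gap is that the periodic sequence requires the actuator to be ready for a burst at known times, whereas the constraint requires it to be ready at all times.
The determinant argument is familiar from data-rate theorems \cite{Nair}, and the harmonic sum from windows scheduling \cite{BarNoy}.

\section{NUMERICAL EXAMPLE}\label{sec:ex}
We revisit the example of \cite{Seidel}, which has $y=x$ and
\begin{equation*}
 A=\begin{bmatrix}0&1\\1&1\end{bmatrix},\quad B=B^w=C^\top=\begin{bmatrix}1\\1\end{bmatrix},\quad D=D^w=1.
\end{equation*}
The LMIs of Theorem~\ref{thm:exact} can be solved by hand.
The choice $u=-w+\begin{bmatrix}\eta-1&-1\end{bmatrix}x$ shows that $P=\eta I$ satisfies \eqref{eq:C} for every $0<\eta<\frac12$.
Condition \eqref{eq:F} reads $Y[B]<\gamma^2-1$, so $Y$ can be made arbitrarily large off the line spanned by $B$.
It remains to test $\Phi_\alpha$ for $x_0=Bw_{-1}$.
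As $\eta\downarrow0$ and $Y[B]\uparrow\gamma^2-1$, this form decreases to $|Tw|^2-\gamma^2|w|^2$, which is also a lower bound for every feasible pair.
Here, $w=(w_{-1},\dots,w_{\alpha-1})$, and $T$ is the lower triangular Toeplitz matrix of size $\alpha+1$ with first column $(1,2,3,5,8,\dots)$.
For $d\geq s/r$, the optimal gain under $\anyWHRTC{r}{s}$ is therefore $\|T\|$.

For $\anyWHRTC{2}{3}$ and $d\geq2$, we obtain $1+\sqrt2\approx2.414$.
The gains certified in \cite{Seidel} for the zero strategy are $2.505$ with a non-switched and $2.488$ with a switched controller.
The latter is thus within $3.1\%$ of what any scheme of any size can achieve.
For $\anyWHRTC{4}{10}$, the sufficient condition of \cite{Seidel} consists of $210$ LMIs.
Theorem~\ref{thm:exact} gives the optimal gain for $d\geq3$ as the norm of one $7\times7$ matrix, which is approximately $33.8$.

For other plants, a computing actuator is essential.
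Let $A=\big[\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\big]$, $B=\big[\begin{smallmatrix}1\\0\end{smallmatrix}\big]$, and $y=x$, and consider the constraint $\anyWHRTC{1}{2}$.
If every second packet is lost, the undisturbed plant satisfies $x_{2k+2}=4x_{2k}+\tilde Bu_{2k}$ with a fixed vector $\tilde B$, under both the zero and the hold strategy.
Hence, no controller stabilizes it with either strategy.
The LMIs of Theorem~\ref{thm:exact} are solvable, however: take $P$ from a stabilizing feedback, then $Y$ large, and then $\gamma$ large.
The optimal gain with a computing actuator and $d=2$ is thus finite.

\section{CONCLUSIONS}\label{sec:con}
We determined which WHRT constraints an $\ell_2$-gain requires of a link that connects a sensor to a computing actuator.
The constraints are given by a demand function that extends the $\mathcal{H}_\infty$ coupling condition to windows of arbitrary length.
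They are necessary for all continuous schemes.
With acknowledgments and logarithmically larger packets, they are also sufficient, and this order of enlargement is optimal for causal linear schemes.
Under $\anyWHRTC{r}{s}$, with acknowledgments and at least $ms/r$ numbers per packet, three LMIs give the exact optimal output-feedback gain.

Our schemes transmit exact real numbers and rely on acknowledgments, and the sufficiency results do not cover the zero or the hold strategy.
It remains open which packet size is needed without acknowledgments, and whether nonlinear continuous schemes can avoid the logarithmic factor.

\end{document}
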